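# Backward Stable Geodesic Update on Hyperbolic Space at a Cost Independent of the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enokida, Suzuki and Yamanishi proposed an $O(n)$-time formula for the geodesic update in $n$-dimensional hyperbolic space and argued that it is numerically stable. With unit roundoff $u$, however, methods based on ordinary coordinates lose all accuracy at distance of order $\log(1/u)$ from the origin. The known remedies become slower as distances grow. We give a geodesic update that is exact for a step within relative error $Cu$ of the requested one, together with distances and their gradients of relative error $Cu$. The constant $C$ is universal, the expected amortized cost is $O(n)$, and both bounds hold up to distance $1/u$ from the origin. We also prove that no method that encodes each point separately can achieve this. As applications, we obtain finite-precision guarantees for the barycenter problem and for Poincaré embeddings.

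## 1 Introduction

### 1.1 Background

Hierarchical data are often learned by placing items in the hyperbolic space $\mathbb H^n$ and minimizing a function of their pairwise distances. In Poincaré embeddings [2], one term of the loss is

$$\ell=d(p,q_0)+\log\sum_{j=1}^m e^{-d(p,q_j)},\tag{1}$$

where $q_0$ is a neighbor of $p$ in a graph and $q_1,\dots,q_m$ are not. A gradient step for such a loss needs two primitives. The logarithmic map gives the distance and direction from one point to another. The exponential map moves a point along a geodesic, an operation called the *geodesic update*.

The main theorem of Enokida, Suzuki and Yamanishi [1, Theorem 1] is a formula for this update in the disk model. They emphasize that it costs $O(n)$ operations and that it is numerically stable. Their stability argument removes a singularity that occurs when the point and the gradient are parallel, but it gives no error bound.

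Later work identified a more serious obstacle [5, 6, 10, 11]. Suppose that numbers have $w$ significant bits, and put $u=2^{-w}$. Rounding the coordinates of a point at distance $D$ from the origin can displace it by about $ue^{D}$, so accuracy is lost once $D$ is of order $w$. Longer coordinates restore accuracy at a higher cost. This paper shows that stability and $O(n)$ cost can be obtained together.

### 1.2 Contribution of This Paper

**a) A Backward Stable Geodesic Update in Linear Time.** Given a stored point $p$ and a step $v$, our algorithm replaces $p$ by

$$\operatorname{Exp}_p(\tilde v),\qquad |\tilde v-v|\le Cu|v|.$$

There is no further error in storing the result. The algorithm also evaluates the logarithmic map between any two stored points with relative error $Cu$. The constant $C$ does not depend on the dimension, the positions or the step length, and the expected amortized cost of an operation is $O(n)$ (Theorem 1). Thus the usable radius at this cost grows from $O(w)$ to $2^w$.

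**b) Comparison with Separate Encodings.** Suppose that each point is encoded on its own. We show that a deterministic algorithm must read $\Omega(nD/w)$ words to estimate a distance within radius $D$ to additive error $1$. Even a randomized algorithm cannot have a cost bounded in terms of $n$ alone (Theorem 2). The deterministic bound applies to the integer tilings and multi-component floats of Yu and De Sa [10, 11], however their arithmetic is implemented. Our method avoids it by letting points share their leading digits.

**c) Consequences for Optimization.** The barycenter iteration, which [1] analyzes in exact arithmetic, keeps its order of convergence in finite precision down to a relative objective error of $O(u^2)$ (Theorem 3). A stochastic gradient step for (1) has an error that does not depend on the distance from the origin (Corollary 1).

### 1.3 Related Work

Short closed forms for the exponential map appear in [3] for the disk and in [4] for the hyperboloid. The precision required by hyperbolic embeddings is studied in [5, 6], and many representations are compared in [7]. Recent cancellation-free implementations [8, 9] reduce the error of evaluating the formulas, but the error of storing the points remains.

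The closest accuracy results are due to Yu and De Sa. In [10], a point is stored as an integer description of a tile and a floating-point offset, which makes the representation error bounded. In [11], they use multi-component floats and a stabilized exponential map in the half-space. We follow them in working in that model. In both schemes, the length of an accurate description grows with $D$.

Sharing a lazily generated tiling among points is also known; see Kopczyński and Celińska-Kopczyńska [12, 7]. That approach works with a fixed tiling and computes a distance by walking through tiles, in time that grows with the distance. Dyadic subdivisions of the half-space likewise underlie hyperbolic quadtrees [13]. To our knowledge, no earlier method has relative error $O(u)$ and cost $O(n)$ uniformly in the radius, the step length and the distance queried.

Our tools are classical. Run-length compressed numbers and numbers with shared parts occur in [18, 19]. We combine these ideas with dynamic ancestor queries [14, 15]. The lower bounds use the standard fooling-set argument for equality and a theorem of Sen and Venkatesh [17].

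## 2 Hyperbolic Space and its Geodesics

### 2.1 Disk Model and Half-Space Model

Let $n\ge2$, and let $|\cdot|$ be the Euclidean norm. The disk model is $\{p\in\mathbb R^n:|p|<1\}$ with line element $2|dp|/(1-|p|^2)$. The half-space model is $U=\{z=(x,y):x\in\mathbb R^{n-1},\,y>0\}$ with line element $|dz|/y$. Its distance satisfies [21]

$$|z'-z|=2\sqrt{yy'}\,\sinh\frac{d(z,z')}2.\tag{2}$$

We write tangent vectors in orthonormal frames. A vector $v\in\mathbb R^n$ stands for the Euclidean vector $\frac12(1-|p|^2)v$ at a point $p$ of the disk, and for $yv$ at a point $z$ of $U$. Its hyperbolic length is then $|v|$. A Euclidean gradient $g$ in the disk and a learning rate $\eta$ give the step $v=-\frac\eta2(1-|p|^2)g$.

Put $\mathbf n=(0,\dots,0,1)$ and

$$\Phi(z)=2\frac{z+\mathbf n}{|z+\mathbf n|^2}-\mathbf n,\qquad R_z=I-2\frac{(z+\mathbf n)(z+\mathbf n)^\top}{|z+\mathbf n|^2}.$$

The map $\Phi$ is the standard isometry from $U$ to the disk, and $\Phi(\mathbf n)=0$. We have $1-|\Phi(z)|^2=4y/|z+\mathbf n|^2$ and $d\Phi_z=2R_z/|z+\mathbf n|^2$. Hence, in our frames, the differential of $\Phi$ is the reflection $R_z$.

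### 2.2 Geodesics, the Exponential Map and its Inverse

Let $\operatorname{Exp}_p(v)$ be the point reached at time $1$ by the geodesic that leaves $p$ with velocity $v$, and let $\operatorname{Log}_p$ be the inverse map. A superscript $U$ marks the half-space versions. By Section 2.1,

$$\operatorname{Exp}_{\Phi(z)}(v)=\Phi\big(\operatorname{Exp}^U_z(R_zv)\big),\qquad \operatorname{Log}_{\Phi(z)}\Phi(z')=R_z\operatorname{Log}^U_z z'.\tag{3}$$

The next lemma records classical formulas in a convenient form. For $\Delta=(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$ with $\Delta\ne0$, and for $y,y'>0$, define

$$r_-=|\Delta|,\qquad r_+=\sqrt{|\xi|^2+(y+y')^2},$$

$$\Lambda(\Delta,y,y')=2\operatorname{arsinh}\Big(\frac{r_-}{2\sqrt{yy'}}\Big)\,\frac{\big(2y\xi,\ |\xi|^2+\zeta(y+y')\big)}{r_-r_+}.\tag{4}$$

**Lemma 1.** *Let $v=s(a,c)$, where $s>0$, $a\in\mathbb R^{n-1}$ and $|a|^2+c^2=1$. Let $z=(x,y)$, $z'=(x',y')=\operatorname{Exp}^U_z(v)$ and $(\xi,\zeta)=z'-z$. Then*

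$$y'=\frac{y}{e^{-s}+(1-c)\sinh s},\qquad \xi=y'a\sinh s,\qquad \zeta=y'\Big(c\sinh s-2\sinh^2\frac s2\Big).\tag{5}$$

*Moreover, $e^{-s}\le y'/y\le e^s$ and $v=\Lambda(z'-z,y,y')$.*

### 2.3 Difficulties in Calculating the Exponential Map

We first note that the formula of [1] needs a restriction even in exact arithmetic. Its derivation selects one half of the Euclidean circle that carries the geodesic, and a long step can leave that half. We read the step length in that formula as the Riemannian norm, although its printed definition omits a square root.

**Proposition 1.** *In the unit disk, the formula of [1, Theorem 1] does not give the exponential map for $p=(-3/5,3/5)$ and the step of length $\ln21$ in direction $(1,0)$.*

Lemma 1 removes this defect, but it does not solve the problem of storing points. A unit step from $(x,y)$ changes $x$ by $O(y)$, and $y$ may be exponentially smaller than $|x|$. Many digits of $x$ must therefore be kept. The following lemma shows that no single operation needs more than a few of them.

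**Lemma 2.** *Let $z\ne z'$ be points of $U$ with heights $y,y'$, and put $\Delta=z'-z$. Suppose that $0\le\epsilon\le1/4$ and*

$$|\hat\Delta-\Delta|\le\epsilon|\Delta|,\qquad|\hat y-y|\le\epsilon y,\qquad|\hat y'-y'|\le\epsilon y'.$$

*Then $|\Lambda(\hat\Delta,\hat y,\hat y')-\operatorname{Log}^U_zz'|\le C\epsilon\,d(z,z')$ for a universal constant $C$.*

It therefore suffices to add an increment to a long number with an error small relative to the *increment*, and to subtract two long numbers with an error small relative to the *difference*. Both must take constant time. This is the main difficulty: a carry can run through a whole number, and points with unrelated histories can come to agree in almost all their digits.

### 2.4 Backward Stable Exponential Map

**Model of computation.** We use a word RAM with $w$-bit words, where $w$ exceeds a universal constant. Put $B=2^w$ and $u=1/B$. A *float* has a $w$-bit significand and an exponent held in two words. Arithmetic on floats and the functions $\sqrt{\cdot}$, $\exp$, $\sinh$ and $\operatorname{arsinh}$ take constant time and have relative error $O(u)$. Each operation of Theorem 1 calls these four functions $O(1)$ times.

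For a run of $T$ operations, we assume throughout that the following are at most $2^w$: the product $nT$, the step lengths, the distances of stored points from the origin, and the absolute values of the exponents in input vectors. The last condition excludes underflow of the inputs. All implied constants are universal.

**Theorem 1.** *There are a universal constant $C$ and a data structure that maintains a family of points of the disk model of $\mathbb H^n$ under the following operations.*

1. NEW *creates a point at the origin.*
2. UPDATE$(p,v)$, *for a vector $v$ of floats, replaces $p$ by exactly $\operatorname{Exp}_p(\tilde v)$ for some $\tilde v$ with*
$$|\tilde v-v|\le Cu|v|.$$
3. QUERY$(p,q)$ *returns a vector $\hat v$ of floats with*
$$|\hat v-\operatorname{Log}_pq|\le Cu\,d(p,q).$$
4. READ$(p)$ *returns the vector $p$ and the number $1-|p|^2$, each with relative error at most $Cu$.*

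QUERY *and* READ *take $O(n)$ time in the worst case. Any adaptively chosen sequence of $T$ operations takes expected time $O(nT)$ and uses $O(nT)$ words. Randomness affects only the running time.*

A point $p=\Phi(z)$ is stored as $n$ *registers*, which hold the coordinates of $z$ as dyadic rationals of unrestricted length. Appendix A.2 implements three operations on them:

- ADD$(x,m,k)$, for integers $k$ and $m$ with $|m|\le B^3$, replaces $x$ by $(\lfloor xB^{-k}\rfloor+m)B^k$.
- SET$(x,t)$ replaces $x$ by the float $t$.
- SUB$(x,x')$ returns $x-x'$ as a float with relative error $O(u)$.

**Algorithm 1 (Geodesic update).** If $v=0$, do nothing. Otherwise, evaluate the following in floating point.

1. Obtain $\hat z=(\hat x,\hat y)$ from $\hat z_i=\text{SUB}(z_i,0)$. Compute $b=R_{\hat z}v$, $s=|b|$ and $(\hat a,\hat c)=b/s$.
2. Put $\kappa=1-\hat c$ if $\hat c\le0$, and $\kappa=|\hat a|^2/(1+\hat c)$ otherwise.
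3. Put $\hat y'=\hat y/(e^{-s}+\kappa\sinh s)$ and $\hat\xi=\hat y'\hat a\sinh s$.
4. Put $\hat\zeta=\hat y'(\hat c\sinh s-2\sinh^2(s/2))$ if $s\le1$, and $\hat\zeta=\hat y'-\hat y$ otherwise.
5. Let $\hat\Delta=(\hat\xi,\hat\zeta)$, and find the integer $k$ with $B^{k+2}\le\max_i|\hat\Delta_i|<B^{k+3}$.
6. Call ADD$(z_i,\lfloor\hat\Delta_iB^{-k}\rfloor,k)$ for each $i<n$. If $s\le1$, do the same for $i=n$. Otherwise call SET$(z_n,\hat y')$.

The proof of Theorem 1 is in Appendix A.

**Remark 1.** The backward error has the same order as the error of rounding $v$ to floats. For the forward error, recall that the differential of $\operatorname{Exp}_p$ at a vector of length $t$ has norm $\sinh t/t$. The new point is therefore within distance $Cu\sinh((1+Cu)|v|)$ of $\operatorname{Exp}_p(v)$. This is $O(u|v|)$ for $|v|\le1$, wherever $p$ lies. No nonzero step is lost to rounding, and no point needs to be clipped at the boundary.

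**Remark 2.** A point of $U$ whose coordinates span $K$ digits in base $B$ can be entered exactly at the cost of $O(K)$ operations, by adding its digits from the top. Points within distance $D$ of the origin satisfy $|z|\le e^D$ and $y\ge e^{-D}$. Hence $K=O(1+D/w)$ digits approximate any such point to within distance $u$.

For steps of moderate length, amortization is unnecessary and points may be duplicated, as in a line search.

**Proposition 2.** *Add to the four operations of Theorem 1 an operation that copies a stored point. Suppose that $T$ is known and that every nonzero step satisfies $u^K\le|v|\le Kw$, where $K\ge2$. After $O(nT)$ initialization, each single operation takes expected time $O(n\log K)$, with the same error bounds.*

## 3 Theoretical Analysis

The proofs for this section are in Appendix B.

### 3.1 Comparison with Separate Encodings

**Definition 1.** A *separate encoding of radius $D$ with $t$ probes* assigns an array of $w$-bit words to each point within distance $D$ of the origin. It includes an algorithm that, given access to the arrays of $p$ and $q$, reads at most $t$ of their words and returns $d(p,q)$ with additive error at most $1$. In a *randomized* encoding, the arrays and the algorithm may depend on a common random string, and the answer must be correct with probability at least $3/4$ for each pair.

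The arrays may have any length, and computation is free. The definition covers arbitrary-precision coordinates in every model, as well as the representations of [10, 11].

**Theorem 2.** *Let $n\ge2$ and $10\le D\le2^w$.*

1. *Every deterministic separate encoding has $t\ge (n-1)(D-3)/(w\ln2)$.*
2. *Every randomized separate encoding has $t+1=\Omega(\log D/\log w)$.*

Take, for example, $D=2^{w/2}$. Theorem 1 gives distances between stored points with additive error $O(2^{-w/2})$ in time $O(n)$. A deterministic separate encoding needs $\Omega(n2^{w/2}/w)$ probes for error $1$. A randomized one needs $\Omega(w/\log w)$ probes even in the plane.

### 3.2 Example: Barycenter Problem

For stored points $q_1,\dots,q_N$, let $f(p)=\frac1N\sum_i d(p,q_i)^2$. Denote its minimizer by $p_*$ and its minimum by $f_*$. Consider the floating-point iteration

$$\text{UPDATE}\Big(p,\ \frac\eta N\sum_{i=1}^N\text{QUERY}(p,q_i)\Big).$$

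Its expected amortized cost is $O(nN)$ per step.

**Theorem 3.** *Suppose that $p_0,q_1,\dots,q_N$ lie in a ball of radius $D$, with any center. Let $\eta$ be a float with $0<\eta\le1/(4D+2)$. Then the computed iterates satisfy*

$$d(p_t,p_*)^2\le f(p_t)-f_*\le\Big(1-\frac{3\eta}4\Big)^t\big(f(p_0)-f_*\big)+O(u^2)f_*.$$

For $\eta$ of the largest permitted order, this is the rate $1-\Theta(1/(D+1))$ that [1, Theorem 2] derives from [22] in exact arithmetic. The limiting error in position is $O(u\sqrt{f_*})$, which is machine precision relative to the spread of the data.

### 3.3 Example: Poincaré Embeddings

**Corollary 1.** *Let $p,q_0,\dots,q_m$ be distinct stored points with $L=\max_jd(p,q_j)\le1/u$. A gradient step for (1) in all these points can be performed in expected amortized time $O(nm)$. Each point undergoes an exact geodesic update, with a gradient that differs from the true one by $O(u(1+L))$ in Riemannian norm.*

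## 4 Conclusion and Future Work

The geodesic update can be made backward stable at cost $O(n)$ over an exponentially larger radius than ordinary coordinates allow. Supporting accurate distances at the same cost requires points to share information.

These results are theoretical. We report no experiments, and the data structure uses pointers and hashing, so its performance on vector hardware remains to be studied. We leave open whether $O(n)$ time is possible deterministically and in the worst case for all step lengths, and whether a similar theorem holds in complex hyperbolic space.

## A Appendix: Derivation of the Stable Update

### A.1 Geodesics and their Conditioning

*Proof of Lemma 1.* Put $Q(s)=\cosh s-c\sinh s=e^{-s}+(1-c)\sinh s$, so that $e^{-s}\le Q\le e^s$. Consider the curve

$$\gamma(s)=\Big(x+\frac{ya\sinh s}{Q},\ \frac yQ\Big).$$

Differentiation gives $\dot\gamma=y(a,-\dot Q)/Q^2$. Since $Q^2-\dot Q^2=|a|^2$, the curve has unit hyperbolic speed. Its initial velocity is $y(a,c)$.

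From $c\sinh s=\cosh s-Q$ we obtain

$$|a|^2\sinh^2s=2Q\cosh s-Q^2-1.\tag{6}$$

With $y'=y/Q$, it follows that

$$|\gamma(s)-z|^2=y'^2\big(|a|^2\sinh^2s+(1-Q)^2\big)=4yy'\sinh^2(s/2).$$

By (2), $d(z,\gamma(s))=s$. Thus $\gamma$ is a geodesic, and (5) follows.

For the inverse, we have $2y\xi=2yy'a\sinh s$, and (6) gives

$$|\xi|^2+\zeta(y+y')=2y'^2Q(\cosh s-Q)=2yy'c\sinh s.$$

Finally, $r_+^2=r_-^2+4yy'=4yy'\cosh^2(s/2)$, so $r_-r_+=2yy'\sinh s$. Substitution in (4) gives $s(a,c)$. ∎

*Proof of Lemma 2.* Since $|\zeta|\le y+y'$, we have $r_-\le r_+$. By the triangle inequality, the perturbation changes $r_-$ by at most $\epsilon r_-$ and $r_+$ by at most $2\epsilon r_+$.

Consider the products $2y\xi$, $\xi\cdot\xi$ and $\zeta(y+y')$. In each, one factor has size at most $r_-$ and error at most $\epsilon r_-$. The other has size at most $2r_+$ and error at most $2\epsilon r_+$. The vector numerator in (4) therefore changes by $O(\epsilon r_-r_+)$, and the unit vector changes by $O(\epsilon)$.

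The argument of $\operatorname{arsinh}$ has relative error $O(\epsilon)$. On $[0,\infty)$ this function is increasing and concave and vanishes at $0$, so it does not amplify relative errors. ∎

### A.2 Registers with Shared Digits

We use the following published results. A rooted tree can be maintained in linear space under insertion of leaves, so that insertions and lowest common ancestor queries take worst-case constant time [14]. The same holds for queries that ask for the ancestor of a node at a given depth [15]. Universal hashing gives a linear-space dictionary with expected constant time per operation, provided that the keys are independent of the hash function [16]. If the final size is unknown, we rebuild these structures whenever it doubles.

For a dyadic rational $x$ and $k\in\mathbb Z$, define the digit

$$\delta_k(x)=\lfloor xB^{-k}\rfloor\bmod B\in\{0,\dots,B-1\}.$$

The digits vanish for all sufficiently negative $k$. For large $k$ they equal a constant $\delta_\infty$, which is $0$ if $x\ge0$ and $B-1$ if $x<0$. We have

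$$x=\sum_k\delta_kB^k\quad(x\ge0),\qquad -x=\sum_k(B-1-\delta_k)B^k\quad(x<0).\tag{7}$$

Call $k$ a *break* if $\delta_k\ne\delta_{k+1}$. The *code* of $x$ consists of the entry $(\infty,\delta_\infty)$, followed by the entries $(k,\delta_k)$ for all breaks in decreasing order. Each entry marks the top of a maximal run of equal digits. The code is finite and determines $x$.

All codes are kept in one prefix tree, whose root is the empty list. A node records its depth and its last entry. A dictionary maps a node and an entry to the corresponding child, so that no prefix is stored twice. A register is a pointer to the node of its code. We keep permanent registers for $0$ and $1$.

**Lemma 3.** SUB *takes worst-case constant time.* ADD$(x,m,k)$ *takes expected time $O(\log(2+j))$, where $j$ is the number of breaks of $x$ below $k$. It creates at most seven nodes, and the new code length is at most the old length plus $7-j$.* SET *takes expected constant time and produces a code of bounded length.*

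*Proof.* **Addition.** Positions decrease along each path from the root. Doubling and binary search with ancestor queries therefore find, in time $O(\log(2+j))$, the prefix obtained by dropping the $j$ entries below $k$.

Write $\lfloor xB^{-k}\rfloor=B^3H+X$ with $0\le X<B^3$. The three digits of $X$ can be read from the last three entries of this prefix, or from all its entries if there are fewer. Write $X+m=\sigma B^3+X'$ with $0\le X'<B^3$. Then $\sigma\in\{-1,0,1\}$. The result has the digits of $H+\sigma$ in positions $k+3$ and above, those of $X'$ in positions $k+2,k+1,k$, and zeros below.

Suppose $\sigma=1$. If the last digit of $H$ is not $B-1$, only that digit changes. Otherwise the last run of $H$ becomes a run of zeros, and the digit just above it increases by one. If this run is infinite, then $H=-1$ becomes $0$. The case $\sigma=-1$ is symmetric, with $0$ and $B-1$ exchanged.

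In every case, only the last two runs of $H$ can change. Drop their entries and all later ones. New entries can occur only at the tops of these two runs, at the single incremented or decremented digit, and at $k+2,k+1,k,k-1$. These are at most seven positions, and the digits at and just above them are known. We determine which of them start a run and descend along the corresponding entries, creating nodes where necessary.

**Assignment.** A float equals $mB^k$ for some integers $k$ and $m$ with $|m|<B^2$. SET points the register to $0$ and calls ADD.

**Subtraction.** If the two pointers agree, return $0$. Otherwise their lowest common ancestor gives the longest common prefix of the codes. Look at the next entry of each code, counting a missing entry as having position $-\infty$. The larger of the two positions is the highest position $h$ at which the digits differ. Here $h=\infty$ means that exactly one of the numbers is negative.

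Write $\delta_i,\delta_i'$ for the digits of $x,x'$. Suppose that $h$ is finite and, by symmetry, that $\delta_h>\delta'_h$. Using (7) and $B^h=\sum_{i<h}(B-1)B^i$, we get

$$x-x'=(\delta_h-\delta'_h-1)B^h+\sum_{i<h}\delta_iB^i+\sum_{i<h}(B-1-\delta'_i)B^i.\tag{8}$$

If $h=\infty$ and $x\ge0>x'$, the same identity holds without the first term.

All terms of (8) are nonnegative, so it suffices to approximate each series with relative error $O(u)$. If the first nonzero term of a series has position $i$, the series is at least $B^i$, and its terms below position $i-1$ sum to at most $B^{i-1}$. The terms at $i$ and $i-1$ therefore give relative error at most $u$.

This position $i$ is either $h-1$ or the next break of the relevant number below $h-1$. For $h=\infty$ it is the first break. If there is no such position, the series is zero. Thus we need only the last common entry, if any, and at most four further entries of each code. Ancestor queries supply them in constant time.

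Finally, number the nodes in order of creation. Then all dictionary keys and all outputs are independent of the hash function. The expected time bounds consequently hold even when operations are chosen using earlier outputs. ∎

### A.3 Proof of Theorem 1

We accumulate sums with a significand of $2w$ bits. By the standard bound for recursive summation [20, Chapter 4], a sum of at most $1/u$ floats $t_i$ then has error $O(u)\sum|t_i|$. Hence norms have relative error $O(u)$, and an inner product $a\cdot b$ has error $O(u|a||b|)$, with no dependence on $n$.

SUB gives each coordinate of $z$ with relative error $O(u)$. The same accuracy holds for $z+\mathbf n$, because $y>0$. The computed reflection $R_zv$ therefore has error $O(u|v|)$.

**Accuracy of UPDATE.** Let $b$ and $s$ be the floats computed in Step 1. Define the exact unit vector $(a,c)=b/|b|$ and the exact vector $b^*=s(a,c)$. Then

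$$|b^*-R_zv|=O(u|v|).\tag{9}$$

We compare the computation with the exact point $z'=(x',y')=\operatorname{Exp}^U_z(b^*)$. Put $\Delta=(\xi,\zeta)=z'-z$ and $r=|\Delta|$.

Every component of $(\hat a,\hat c)$ has relative error $O(u)$. Neither branch of Step 2 involves cancellation, and $1-c=|a|^2/(1+c)$ for $c>0$. Thus $\kappa=(1-c)(1+O(u))$. The float $s$ is exactly the length of $b^*$, so the computed values of $e^{-s}$ and $\sinh s$ have relative error $O(u)$, however large $s$ is. The denominator in Step 3 is a sum of nonnegative terms. Consequently,

$$\hat y'=y'(1+O(u)),\qquad|\hat\xi-\xi|=O(u|\xi|).$$

If $s\le1$, then $y/y'\in[1/e,e]$, and (2) gives $r=\Theta(y's)$. Both terms of $\zeta$ in (5) are $O(y's)$, so $|\hat\zeta-\zeta|=O(ur)$.

If $s>1$, put $M=\max(y,y')$. We claim that $r\ge M/2$. This is clear when $\min(y,y')\le M/2$. Otherwise (2) gives $r\ge\sqrt2\,M\sinh(1/2)>M/2$. Therefore $|\hat\zeta-\zeta|$ and $|\hat y'-y'|$ are both $O(uM)=O(ur)$.

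In both cases,

$$|\hat\Delta-\Delta|=O(ur),\qquad r=\Omega\big(y'\min(1,s)\big).\tag{10}$$

In particular $\hat\Delta\ne0$, so Step 5 is well defined.

Let $z^+=(x^+,y^+)$ be the exact content of the registers after Step 6. Each ADD produces a number within $2B^k\le2u^2|\hat\Delta|$ of $z_i+\hat\Delta_i$. These errors have total norm at most $2\sqrt n\,u^2|\hat\Delta|=O(ur)$. Hence

$$|(z^+-z)-\Delta|=O(ur),\qquad y^+=y'(1+O(u)).$$

For the second estimate, use $y^+=\hat y'$ when $s>1$, and $r=O(y')$ when $s\le1$. It shows that $z^+\in U$. Lemmas 1 and 2 now give

$$\operatorname{Log}^U_zz^+=\Lambda(z^+-z,y,y^+)=b^*+O(us).$$

Set $\tilde v=R_z\operatorname{Log}^U_zz^+$. By (3), the new point is exactly $\operatorname{Exp}_p(\tilde v)$. By (9), $|\tilde v-v|=O(u|v|)$.

**Accuracy of QUERY.** Let $p=\Phi(z)$ and $q=\Phi(z')$. Obtain $z'-z$, $y$ and $y'$ by $n+2$ calls to SUB. If $z'=z$, return $0$. Otherwise evaluate (4) and apply $R_z$.

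Lemma 2 bounds the effect of the input errors by $O(u\,d(p,q))$. Rounding adds relative errors $O(u)$ to $r_\pm$ and to the scalar factor. It adds an error $O(ur_-r_+)$ to the vector numerator, since each of the three products there has size $O(r_-r_+)$. The reflection adds another $O(u\,d(p,q))$. The claim follows from (3).

**Accuracy of READ.** We have

$$\Phi(z)=\frac{\big(2x,\ (1-y)(1+y)-|x|^2\big)}{|z+\mathbf n|^2},\qquad1-|\Phi(z)|^2=\frac{4y}{|z+\mathbf n|^2}.$$

The second formula involves no cancellation. In the first, obtain $1-y$ from SUB$(1,y)$. The numerator has norm $|z-\mathbf n||z+\mathbf n|$. Each of its three terms is at most twice this size and is computed with relative error $O(u)$. This proves the claim.

**Size of the exponents.** In Step 5, $B^k>u^3|\hat\Delta|/\sqrt n$. The grid used by SET has spacing greater than $u^2\hat y'$. By (10), after a step of length $s$, all registers of the point are multiples of some $B^{k_0}$ with

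$$B^{k_0}=\Omega\big(u^4y^+\min(1,s)\big).\tag{11}$$

Under our range assumptions, every nonzero output of SUB therefore has an exponent of size $O(2^w)$. The formulas above have bounded depth if a sum counts as one operation, and $\exp$ and $\sinh$ are applied only to arguments of size $O(2^w)$. Hence all exponents and digit positions have size $O(2^w)$ and fit in two words.

**Time and space.** Each operation uses $O(n)$ arithmetic operations and $O(n)$ register operations. QUERY and READ use only SUB, so their bounds hold in the worst case.

Consider the sum of the code lengths over all registers. It is nonnegative. NEW increases it by $O(n)$, SET by $O(1)$, and ADD by at most $7-j$. The values $j$ over all calls to ADD therefore sum to $O(nT)$. By Lemma 3, the total expected time and the number of nodes are $O(nT)$. ∎

**Remark 3.** Old history need not be kept. Whenever the number of nodes and registers has doubled, we may rebuild the tree from the nodes still in use. The amortized time is unchanged. The memory is then proportional to the largest total length of the current codes during the run, which is at most a constant times the space needed for explicit multiword coordinates.

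## B Appendix: Proofs

### B.1 Propositions 1 and 2

*Proof of Proposition 1.* Put $\omega=1-|p|^2$, and let $p_\perp$ be the part of $p$ orthogonal to the gradient. The formula of [1] writes the displacement as a multiple of the gradient plus $\mu p$. After substituting its auxiliary quantities, the coefficient has the form

$$\mu=\frac{2\omega X}{1+\sqrt{1-4|p_\perp|^2X}},\qquad X\ge0.$$

Whenever this is defined over the reals, $\mu\le\omega/(2|p_\perp|^2)$. In our example, this bound is $28/72$.

Identify the plane with $\mathbb C$. The true endpoint is $q=(p+\tau)/(1+\bar p\tau)$, where $\tau=\tanh(\frac12\ln21)=10/11$. Thus

$$q-p=\frac{\omega\,(p+1/\tau)}{|p+1/\tau|^2}=\frac{28}{61}\Big(p+\frac{11}{10}\Big).$$

The point $p$ and the gradient are linearly independent over $\mathbb R$. The true coefficient is therefore $28/61$, which exceeds $28/72$. ∎

*Proof of Proposition 2.* A copy duplicates $n$ pointers. Existing nodes keep their codes, so later updates of one copy do not affect the other.

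Consider a step of length $s$ from a point of height $y$ whose previous nonzero step had length $s_0$. By (11), its registers have no break below $k_0-1$, where $B^{k_0}=\Omega(u^4y\min(1,s_0))$. For a point that has not moved, this holds with $s_0=1$. By (2) and Lemma 1, the new displacement has norm at most $ye^s$, so $B^k=O(ye^s)$. Each ADD therefore has

$$j\le\max(0,k-k_0+1)=O\Big(1+\frac{s+\max(0,\ln(1/s_0))}{w}\Big)=O(K).$$

Lemma 3 completes the proof. ∎

### B.2 Separate Encodings

*Proof of Theorem 2.* **Part 1.** Choose a maximal set $P$ in the ball of radius $D$ whose pairwise distances are at least $3$. The balls of radius $3$ around $P$ cover that ball. Since $\sinh(\rho+D-3)\ge e^{D-3}\sinh\rho$,

$$|P|\ge\frac{\int_0^D\sinh^{n-1}\rho\,d\rho}{\int_0^3\sinh^{n-1}\rho\,d\rho}\ge e^{(n-1)(D-3)}.$$

The algorithm is a decision tree with at most $2^{wt}$ leaves. Suppose that the inputs $(p,p)$ and $(q,q)$ reach the same leaf for distinct $p,q\in P$. Then the arrays of $p$ and $q$ agree at every position probed along that path, so $(p,q)$ also reaches this leaf. The output there must be both at most $1$ and at least $2$, which is impossible. Hence $2^{wt}\ge|P|$.

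**Part 2.** We use [17, Result 3]: a public-coin protocol with $r$ rounds that decides which of two $m$-bit integers is greater, with error probability below $1/3$, must communicate $\Omega(m^{1/r}r^{-2})$ bits.

Put $m=\lfloor D/5\rfloor$. For $\alpha\in\{0,1\}^m$, let

$$z_\alpha=\Big(\sum_{i=1}^m\alpha_i8^i,\ 0,\dots,0,\ 1\Big)\in U.$$

If $j$ is the highest index at which $\alpha$ and $\beta$ differ, then $\lambda=|z_\alpha-z_\beta|$ lies between $\frac67\,8^j$ and $\frac87\,8^j$. By (2), $2\ln\lambda\le d(z_\alpha,z_\beta)\le2\ln(\lambda+1/\lambda)$. Therefore

$$|d(z_\alpha,z_\beta)-2j\ln8|<1/2.$$

This also holds for $\alpha=\beta$ if we put $j=0$. Taking $\beta=0$ shows that all these points lie within distance $5m\le D$ of the origin. Since $3/2<\ln8$, an estimate of the distance with error at most $1$ determines $j$.

Two players holding $\alpha$ and $\beta$ can construct their respective arrays using public coins and simulate the algorithm together. Both know which word is probed next, so each probe takes at most two rounds of $w$ bits. They then exchange their $j$th bits if $j>0$, which decides the comparison. The protocol has $r=2t+2$ rounds and uses at most $rw$ bits. Hence $m^{1/r}=O(r^3w)$.

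If $r\le w$, this gives $r=\Omega(\log m/\log w)$. If $r>w$, the claim follows from $w\ge\log_2D$. ∎

### B.3 Barycenter Problem and Poincaré Embeddings

*Proof of Theorem 3.* We use the usual descent argument with an inexact gradient. The Hessian of $\frac12d(\cdot,q)^2$ at distance $\rho$ from $q$ has eigenvalues $1$ and $\rho\coth\rho$, which lie in $[1,1+\rho]$. Put $G=\frac1N\sum_i\operatorname{Log}_pq_i=-\frac12\operatorname{grad}f(p)$. Strong convexity gives

$$d(p,p_*)^2\le f(p)-f_*\le|G|^2.$$

By Theorem 1 and the summation bound of Appendix A.3, one iteration produces exactly $p^+=\operatorname{Exp}_p(\eta\tilde G)$, where

$$|\tilde G-G|\le\frac\epsilon N\sum_id(p,q_i)\le\epsilon\sqrt{f(p)},\qquad\epsilon=O(u)\le\tfrac12.$$

We have $f_*\le D^2$ and $f(p_0)\le4D^2$. Suppose inductively that $f(p)\le4D^2$. Then some $q_i$ is within $2D$ of $p$, and hence all are within $4D$. The step has length $\eta|\tilde G|\le3\eta D\le1$. Along it, the Hessian of $f/2$ is therefore at most $4D+2\le1/\eta$. It follows that

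$$\begin{aligned}f(p^+)&\le f(p)-2\eta\,G\cdot\tilde G+\eta|\tilde G|^2\\&=f(p)-\eta|G|^2+\eta|\tilde G-G|^2\\&\le f(p)-\eta\big(f(p)-f_*\big)+\eta\epsilon^2f(p).\end{aligned}$$

In particular, $f(p^+)\le(1-3\eta/4)\,4D^2+\eta D^2\le4D^2$, which continues the induction. The same inequality gives

$$f(p^+)-f_*\le(1-3\eta/4)\big(f(p)-f_*\big)+\eta\epsilon^2f_*.$$

Summing the geometric series proves the theorem, with last term $\frac43\epsilon^2f_*$. ∎

*Proof of Corollary 1.* Put $d_j=d(p,q_j)$, $e_j=(\operatorname{Log}_pq_j)/d_j$ and $e'_j=(\operatorname{Log}_{q_j}p)/d_j$. For $j\ge1$, put $\pi_j=e^{-d_j}/\sum_{i=1}^me^{-d_i}$. The gradients of (1) at $p$, at $q_0$ and at $q_j$ for $j\ge1$ are, respectively,

$$-e_0+\sum_{j=1}^m\pi_je_j,\qquad-e'_0,\qquad\pi_je'_j.$$

From $2m+2$ calls to QUERY we obtain the unit vectors with error $O(u)$ and the distances with error $O(uL)$. Since $uL\le1$, the weights have relative error $O(u(1+L))$. They sum to $1$, so each gradient has error $O(u(1+L))$. Each computed gradient has bounded norm, so scaling by the learning rate and calling UPDATE contribute only a further $O(u)$. ∎
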